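# The Sharp Constant for Testing Monotone Distributions on High-dimensional Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many independent samples it takes to decide whether a monotone distribution on $[0,1]^n$ is uniform or $\varepsilon$-far from uniform. Adamaszek, Czumaj and Sohler (SODA'2010) showed that $O(n/\varepsilon^2)$ samples suffice, and a construction of Rubinfeld and Servedio (STOC'2005) shows that $\Omega(n/\log^2 n)$ are needed.

We determine the order of growth together with its leading constant. For error probability $\delta$, the optimal number of samples is
$$(8+o(1))\,\frac{n\ln(1/\delta)}{\varepsilon^2\ln^2 n},$$
where first $n\to\infty$ and then $\delta\to0$. For every fixed $\delta$, our upper and lower bounds differ asymptotically by a factor of at most $4/e$, and on the Boolean cube they coincide. The main tool is a dichotomy with a sharp constant: a monotone function either has large total influence or correlates with a function that has a short description.

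## 1 Introduction.

No finite sample can test whether an arbitrary density on a cube is uniform. A monotonicity promise changes this. Rubinfeld and Servedio [18] tested uniformity of monotone distributions on $\{0,1\}^n$ with $O(n\log(n/\varepsilon)/\varepsilon^2)$ samples, and proved a lower bound of $\Omega(n/\log^2n)$ for constant $\varepsilon$. Adamaszek, Czumaj and Sohler [1] lowered the upper bound to $O(n/\varepsilon^2)$ and extended both bounds to $[0,1]^n$.

Later work has considered distance estimation [19], conditional samples [8] and unate distributions [13]. For the original problem, the bound of [1] is still the one quoted in [13]. The aim of this paper is to find the sample complexity up to a factor $1+o(1)$.

### 1.1 Monotonicity, distance and sample complexity.

We write $\mu$ and $\mathbf E$ for the uniform measure and expectation on the cube under discussion, and $\mathbf E_f$ for expectation under a density $f$.

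**Definition 1.** *A function is* monotone *if it is nondecreasing in every coordinate. A set is monotone if its indicator is, and a distribution is monotone if its density is. A density $f$ is* $\varepsilon$-far from uniform *if $\frac12\mathbf E|f-1|\ge\varepsilon$.*

**Definition 2.** *For $0<\delta<\frac12$, let $s(n,\varepsilon,\delta)$ be the least number of samples with which a randomized tester accepts the uniform distribution on $[0,1]^n$, and rejects every monotone distribution that is $\varepsilon$-far from uniform, each with probability at least $1-\delta$.*

Let $z_\delta$ be the number that a standard normal variable exceeds with probability $\delta$. Then $z_\delta^2\sim2\ln(1/\delta)$ as $\delta\to0$.

### 1.2 Influential coordinates do not give the constant.

The tester of [1] measures the displacement of the mean of $\|x\|_1$, which is a total influence. The theorem of Kahn, Kalai and Linial [11], and its continuous versions [7, 12], suggest an improvement: either one coordinate is noticeably biased, or the total influence gains a logarithmic factor. This idea is familiar from weak learning of monotone functions [5, 15].

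Two obstacles stand between this idea and the right constant. First, the explicit constants obtained from the logarithmic Sobolev inequality [17] fall short of those of the tribes function [3]. Second, with about $n/\varepsilon^2$ samples, the bias of a coordinate is visible only above $\varepsilon/\sqrt n$. Even an optimal form of [11] would therefore gain $\ln\sqrt n$ where we need $\ln n$, and would lose a factor of four in the sample size.

For example, tribes of measure $n^{-0.9}$ are exposed by no single coordinate, although a search over subcubes finds them. We show that a search of this kind exposes every monotone function of small total influence.

### 1.3 Main contribution: The leading constant.

Fix $\delta$ and let $n\to\infty$. Theorems 3.2 and 3.3 show that, uniformly for $0<\varepsilon\le0.99$,
$$(1-o(1))\,\frac{4z_\delta^2\,n}{\varepsilon^2\ln^2n}\ \le\ s(n,\varepsilon,\delta)\ \le\ (C_\delta+o(1))\,\frac{4z_\delta^2\,n}{\varepsilon^2\ln^2n},$$
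where $C_\delta\le4/e$ and $C_\delta\to1$ as $\delta\to0$. At the error probability $\frac14$ used in [1], the coefficient of $n/(\varepsilon^2\ln^2n)$ lies between $1.81$ and $2.68$. On $\{0,1\}^n$, Theorem 5.1 gives the exact asymptotics
$$(1+o(1))\,\frac{4z_\delta^2\,n}{\varepsilon^2\log_2^2n}$$
for every fixed $\delta$. These results concern samples only; our tester is not computationally efficient.

Several ingredients come from earlier work. The digit expansion follows [7], and the use of hypercontractivity follows [11, 4]. The choice of a scale at which correlations are small is the pinning argument of [14, 16]. Our block-by-block compression resembles the decoding of product codes, and is related to Austin's theorem on mixtures of product measures [2]. The lower bound refines the subcube decomposition of [18] by the second moment method [10]. The inequalities of Harris, Efron–Stein, Pinsker and Bernstein, and the tensorization of entropy, can be found in [6].

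## 2 Warm-up: Small monotone sets.

We start with the inequality from which the constant comes. Put $[q]=\{0,\dots,q-1\}$, $\operatorname{Ent}(g)=\mathbf E[g\ln g]-\mathbf Eg\ln\mathbf Eg$, and
$$J_+(x)=(1-x)\ln\frac1{1-x},\qquad J_-(x)=x\ln\frac1x .$$

**Definition 3.** *A pair $(U,J)$ of functions on $[0,1]$, both vanishing at $0$ and $1$, is* admissible *if $U$ is concave with Lipschitz derivative and, for some $c_+,c_->0$, we have $J\ge\max(c_+J_+,c_-J_-)$ and*
$$b(y,m):=U(m)+U'(m)(y-m)-U(y)\le c_+(y-m)_++c_-(m-y)_+ \tag{2.1}$$
*for all $y,m\in[0,1]$.*

For a function $g$ on $[q]^N$, define the linear functionals
$$\ell_l(g)=\sum_{j=1}^{q-1}J(j/q)\big(\mathbf E[g\mid x_l=j]-\mathbf E[g\mid x_l=j-1]\big),\qquad \ell(g)=\sum_l\ell_l(g).$$
For monotone $g$, the sum $\ell(g)$ is a weighted total influence.

**Lemma 2.1.** *Let $g\ge0$. If $g$ is monotone, then $\ell(g)\ge c_+\operatorname{Ent}(g)$. If $-g$ is monotone, then $-\ell(g)\ge c_-\operatorname{Ent}(g)$.*

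*Proof.* By tensorization of entropy we may take $N=1$. A monotone $g$ is then a nonnegative combination of the indicators $1_{x\ge j}$, whose entropies are $J_+(j/q)$. Entropy is convex and homogeneous, hence subadditive, and the first claim follows. The second uses $\operatorname{Ent}(1_{x<j})=J_-(j/q)$ in the same way. □

Thus a monotone set $A$ of measure at most $e^{-L}$ has $\ell(1_A)\ge c_+L\mu(A)$. Section 4 treats sets of any measure, with $U(\mu(A))$ in place of $c_+\mu(A)$. We will need $U$ to dominate the function
$$\Lambda_a(m)=\min\{m(1-a),\,a(1-m)\},$$
which is the covariance of two nested sets of measures $a$ and $m$.

Let $U_0(m)=m(1-m)$. Let $J_0$ equal $J_-$ on $[0,1/e]$, equal $J_+$ on $[1-1/e,1]$, and equal $1/e$ in between. The pair $(U_0,J_0)$ is admissible with $c_\pm=1$, and $U_0\ge\Lambda_a$ for all $a$. The identity
$$\int_0^aJ_-'(x)^2\,dx=a(1+\ln^2a) \tag{2.2}$$
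gives $\|J_0'\|_2^2=4/e$. Using several pairs lowers this norm to $1$.

**Lemma 2.2.** *For every $\eta\in(0,1)$ there is a finite list of admissible pairs, each with $J\le J_0$ and $\|J'\|_2\le1$, such that for every $a_0\in(0,1)$ one of them satisfies $U\ge(1-\eta)\Lambda_{a_0}$.*

*Proof.* For $a\in(0,1)$ put $\bar a=1-a$ and
$$c_\pm=\frac{a\bar a}{J_\pm(a)},\qquad U=\min(c_+J_+,c_-J_-),\qquad J=\max(c_+J_+,c_-J_-).$$
The logarithmic mean is at most the arithmetic mean, so $c_+\le1-a/2$ and $c_-\le1-\bar a/2$. In particular $J\le J_0$. Since $J_+/J_-$ is increasing, $J$ equals $c_-J_-$ on $[0,a]$ and $c_+J_+$ on $[a,1]$. By (2.2),
$$\|J'\|_2^2=a\bar a+ac_-^2+\bar ac_+^2\le1-\tfrac34a\bar a .$$

We check (2.1) for $m\ne a$. By concavity it suffices to take $y=1$ and $y=0$, that is, to show
$$U'(m)+\frac{U(m)}{1-m}\le c_+,\qquad \frac{U(m)}m-U'(m)\le c_- .$$
The first is an equality for $m<a$, and the second for $m>a$. Their sum reads $U(m)\le(c_++c_-)m(1-m)$, which holds because $U(m)\le\min\{c_+m,c_-(1-m)\}$. So both hold.

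To remove the corner at $a$, replace $U(m)$ by the average of $U(\xi+(1-\zeta)m)$ over $\xi\in[0,\zeta]$, and subtract an affine function to restore the boundary values. This preserves concavity and (2.1), and makes $U'$ Lipschitz. For small $\zeta$ we still have $U(a)\ge(1-\eta/2)a\bar a$, so $U\ge(1-\eta/2)\Lambda_a$.

Finally, let $a$ range over the multiples of $1/r$ in $(0,1)$, where $r\ge4/\eta$ is even. Rounding $a_0$ towards $\frac12$ gives an $a$ with $\Lambda_a\ge(1-2/r)\Lambda_{a_0}$. □

## 3 Testing uniformity with the optimal constant.

**Definition 4.** *A* code *is a finite family $\mathcal H$ of sets or functions, with lengths $\kappa(h)\ge1$ satisfying $\sum_he^{-\kappa(h)}\le1$.*

A union of $r$ codes is again a code once $\ln r$ is added to all lengths. The next theorem describes the monotone distributions that are far from uniform. It is proved in Section 4.

**Theorem 3.1.** *Let $0<\eta<\frac1{10}$ and $\sigma=1$. There is an integer $k$ such that, for all large $n$, there exist functions $Y_1,\dots,Y_k$ on $[0,1]^n$ with $|Y_j|\le\ln^4n$ and $\mathbf EY_j^2\le(\sigma+\eta)^2$, and a random code $\mathcal H$ of $[0,1]$-valued functions, with the following property. For every $\varepsilon>0$, every monotone density $f$ that is $\varepsilon$-far from uniform satisfies (A) or (B).*

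*(A) For some $j$,*
$$\mathbf E_fY_j-\mathbf EY_j\ \ge\ \Delta:=(1-8\eta)\,\frac{\varepsilon\ln n}{\sqrt n}.$$

*(B) With probability $1-o(1)$, uniformly in $f$ and $\varepsilon$, some $h\in\mathcal H$ has*
$$|\mathbf E_fh-\mathbf Eh|\ \ge\ \varepsilon n^{\eta/3}\Big(\sqrt{\kappa(h)\mathbf Eh/n}+\kappa(h)/n\Big).$$

*The same statement holds with $k=1$ and $\sigma^2=4/e$.*

Put $z=z_{(1-\eta)\delta/k}$ and $s=\lceil(2z(\sigma+2\eta)/\Delta)^2\rceil$, and write $\widehat{\mathbf E}$ for the sample mean.

> **Testing uniformity:**
>
> - Draw $\mathcal H$. Add the functions $Y_j^2/\ln^8n$ to it, with constant lengths, increasing the other lengths by a constant.
> - Draw $s$ samples from the unknown distribution.
> - If some $h\in\mathcal H$ has $|\widehat{\mathbf E}h-\mathbf Eh|>r_h:=\ln n\,\big(\sqrt{\kappa(h)\mathbf Eh/s}+\kappa(h)/s\big)$, then **Reject**.
> - If some $j$ has $\widehat{\mathbf E}Y_j-\mathbf EY_j\ge\Delta/2$, then **Reject**.
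> - Otherwise **Accept**.

We use the central limit theorem in the following form. Since $|Y_j|=o(\sqrt s)$, whenever $Y_j$ has variance at most $(\sigma+2\eta)^2$, its sample mean deviates by $\Delta/2$ in a given direction with probability at most $(1-\eta)\delta/k+o(1)$.

**Lemma 3.1.** *The uniform distribution is rejected with probability at most $(1-\eta)\delta+o(1)$.*

*Proof.* The variance of $h$ is at most $\mathbf Eh$. By Bernstein's inequality, $h$ causes rejection with probability at most $2n^{-\kappa(h)/2}$, and these bounds sum to $o(1)$. A union bound handles the $k$ statistics $Y_j$. □

**Lemma 3.2.** *A monotone density $f$ that is $\varepsilon$-far from uniform is accepted with probability at most $(1-\eta)\delta+o(1)$.*

*Proof.* Suppose that some $h\in\mathcal H$ has $\xi:=|\mathbf E_fh-\mathbf Eh|\ge2r_h$. The variance of $\widehat{\mathbf E}h$ is at most $(\mathbf Eh+\xi)/s=O(\xi^2/\ln n)$, so the tester rejects with probability $1-o(1)$.

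As $s=\Theta(n/(\varepsilon\ln n)^2)$, this covers case (B). It also covers the case that $\mathbf E_fY_j^2>(\sigma+2\eta)^2$ for some $j$. In the remaining case, (A) holds and the central limit theorem applies. □

**Theorem 3.2.** *For fixed $\delta\in(0,\frac12)$ and $n\to\infty$, uniformly in $\varepsilon\in(0,1)$,*
$$s(n,\varepsilon,\delta)\le(C_\delta+o(1))\,\frac{4z_\delta^2\,n}{\varepsilon^2\ln^2n},$$
*where $C_\delta\le4/e$ and $C_\delta\to1$ as $\delta\to0$.*

*Proof.* By the two lemmas, the tester errs with probability at most $\delta$ for large $n$. So we may take for $C_\delta$ the infimum of
$$\left(\frac{\sigma+2\eta}{1-8\eta}\cdot\frac{z_{(1-\eta)\delta/k}}{z_\delta}\right)^2$$
over $\eta$ and the two versions of Theorem 3.1. The second version gives $4/e$ as $\eta\to0$. In the first version, let $\delta\to0$ with $\eta$ and $k$ fixed, and then let $\eta\to0$. □

### 3.1 Lower bound.

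We hide the excess mass in slightly more than $n$ random boxes. Their unequal side lengths are what produces the constant.

**Theorem 3.3.** *For fixed $\delta\in(0,\frac12)$ and $n\to\infty$, uniformly in $\varepsilon\in(0,0.99]$,*
$$s(n,\varepsilon,\delta)\ge(1-o(1))\,\frac{4z_\delta^2\,n}{\varepsilon^2\ln^2n}.$$

*Proof.* Fix $0<\eta<\frac1{10}$. Let $w$ be least with $v:=w!/w^w\le n^{-1-3\eta}$. Then $w\sim(1+3\eta)\ln n$ and $v=\Theta(n^{-1-3\eta})$. A random box $B$ is obtained by choosing distinct indices $i_1,\dots,i_w$ uniformly and requiring $x_{i_j}\ge1-j/w$ for all $j$. Put $u_B=1_B/v$, and let $\bar g$ be the average of $u_B$ over $B$.

Take $M=\lfloor n^{1+2\eta}\rfloor$ independent boxes, and set
$$\alpha=\frac{\varepsilon}{1-n^{-\eta}},\qquad g=\frac1M\sum_ju_{B_j},\qquad f=1-\alpha+\alpha g,\qquad \bar f=1-\alpha+\alpha\bar g .$$
The density $f$ is monotone. The union of the boxes shows that its distance from uniform is at least $\alpha(1-Mv)\ge\varepsilon$. Also, $\bar f$ is bounded below by a positive constant.

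Consider at most four independent boxes, and let $r$ be the number of repetitions among their indices. Then $\Pr[r\ge r_0]\le(16w^2/n)^{r_0}$, and the product of their densities has integral at most $w^r$. For two boxes, $\Pr[r=1]\sim w^2/n$. Given $r=1$, the mean of $\langle u_B,u_{B'}\rangle$ is $w^{-2}\sum_{j,j'}w/\max(j,j')\le2$. For four boxes, $\mathbf E\prod_j(u_{B_j}-1)$ vanishes unless $r\ge2$. Hence
$$\mathbf E(\bar g-1)^2\le(1+o(1))\frac{w^2}n,\qquad \mathbf E(\bar g-1)^4=O\Big(\frac{w^6}{n^2}\Big), \tag{3.1}$$
and the mean of $\langle u_B,u_{B'}\rangle^2$ is $O(1)$.

Suppose that, along a sequence of $n$, a tester uses $s$ samples with $s\alpha^2w^2/n\le\lambda_0^2$ for a fixed $\lambda_0\in(0,2z_\delta)$. In particular $s\alpha^2\le n$.

*The random $f$ looks like $\bar f$.* Put $\varphi=(g-\bar g)/\bar f$. Call $g$ regular if any two of its boxes share at most two indices, and the mean of $\langle u_B,\varphi\rangle^2$ over a fresh box $B$ is at most $n^\eta/M$. This mean has expectation $O(1/M)$, and $M^2(16w^2/n)^3=o(1)$. So $g$ is regular with probability $1-o(1)$.

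If $g$ is regular, any box $B$ shares three or more indices with at most $w^3$ of its boxes. Therefore
$$|\langle u_B,\varphi\rangle|=O\big(w^2+w^3/(Mv)\big)=o(M/n).$$
Let $g',f'$ be an independent copy of $g,f$. Then
$$\big(\mathbf E[ff'/\bar f]\big)^s\le\exp\big(s\alpha^2\langle g'-\bar g,\varphi\rangle\big).$$
For regular $g$, the exponent is a sum of $M$ independent centered terms of size $o(1)$, with total variance at most $n^{2+\eta}/M^2=o(1)$. The right side therefore has mean $1+o(1)$ over $g'$.

Restricting $g'$ to be regular as well increases this bound by a factor $1+o(1)$. It follows that the mixture of $f^{\otimes s}$ over regular $g$ has $\chi^2$-divergence $o(1)$ from $\bar f^{\otimes s}$. So the tester accepts $\bar f$ with probability at most $\delta+o(1)$.

*The density $\bar f$ is hard to detect.* By (3.1), along a subsequence, $s\mathbf E(\bar f-1)^2\to\lambda^2\le\lambda_0^2$ and $s\mathbf E(\bar f-1)^4\to0$. Apply Lyapunov's theorem and expand the logarithm. The log-likelihood ratio of $\bar f^{\otimes s}$ then converges, under the uniform distribution, to $N(-\lambda^2/2,\lambda^2)$. The two error probabilities of any test thus sum to at least $2\Pr[N(0,1)>\lambda/2]-o(1)$. This exceeds $2\delta$ by a constant, a contradiction.

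Letting $\lambda_0\to2z_\delta$ and $\eta\to0$ proves the theorem. □

## 4 Key technical theorem and the proof of Theorem 3.1.

For $g$ with values in $[0,1]$, put $\operatorname{Gap}(g)=U(\mathbf Eg)-\mathbf EU(g)$. When $U=U_0$, this is the variance.

**Theorem 4.1.** *Fix $q\ge2$, an admissible pair $(U,J)$, and $0<\eta<\frac1{10}$. For all large $L$ and all $N\le e^{2L}$, there is a random code $\mathcal H$ of functions $[q]^N\to[-1,1]$ with the following properties. Its members have mean zero and are nonnegatively correlated with every monotone function. Every monotone $g:[q]^N\to[0,1]$ satisfies (a) or (b).*

*(a) $\ell(g)\ge(1-5\eta)\,L\operatorname{Gap}(g)$.*

*(b) With probability $1-o(1)$ as $L\to\infty$, uniformly in $g$, some nonzero $h\in\mathcal H$ has $(\mathbf E[gh])^2\ge e^{-L}\kappa(h)\,\mathbf E|h|$.*

We first deduce Theorem 3.1. The proof of Theorem 4.1 then rests on three lemmas.

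### 4.1 From finite alphabets to the real cube.

*Proof of Theorem 3.1.* Use the pairs of Lemma 2.2, or the single pair $(U_0,J_0)$ for the second version. Let $q\ge3$ be a large constant, $d=\lceil3\ln^2n\rceil$ and $Q=q^d$. Divide $[0,1]^n$ into cells of side $1/Q$, and identify the cells with $[q]^{nd}$ through their base-$q$ digits. The cell average $\bar g$ of a monotone function $g$ is monotone in these digits. A monotone set cuts at most one cell on each diagonal chain of cells, and hence at most an $n/Q$ fraction of all cells.

Apply Theorem 4.1 to each pair, with $N=nd$ and $L=(1-\eta)\ln n$. Let $\mathcal H$ consist of the positive and negative parts of all the resulting functions.

*The statistics.* Fix a pair. Let $J_q$ be the linear interpolant of $J$ at the multiples of $1/q$, extended with period one. Put $\tilde J(x)=\sum_{j<d}q^{-j}J_q(q^jx)$ and $\tilde\phi=-\tilde J'$. Summation by parts gives $\ell(\bar g)=\mathbf E[g\sum_i\tilde\phi(x_i)]$.

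Let $\phi$ be the isotonic regression of $\tilde\phi$, that is, its $L^2$ projection onto the nondecreasing functions on the $Q$ intervals. Then $\mathbf E\phi=0$ and $\|\phi\|_\infty\le\|\tilde\phi\|_\infty=O(\ln^2n)$. Moreover $\langle\rho,\phi\rangle\ge\langle\rho,\tilde\phi\rangle$ for nondecreasing $\rho$, with equality for $\rho=\phi$. Thus $\Phi=\sum_i\phi(x_i)$ satisfies
$$\mathbf E[g\Phi]\ge\ell(\bar g)\qquad\text{for monotone }g. \tag{4.1}$$

Since $J\le J_0$, on $[0,1]$ we have
$$\tilde J(x)\le J^*(x):=J_q(x)+\sum_{1\le j<d}\min\{q^{-j},\,x\ln q,\,(1-x)\ln q\}.$$
Hence $\|\phi\|_2^2=\int\tilde J\,d\phi\le\int J^*d\phi\le\|\phi\|_2\|(J^*)'\|_2$. For large $q$ this gives
$$\|\phi\|_2\le\|J'\|_2+\sum_{j\ge1}\sqrt{2q^{-j}\ln q}\le\sigma+\eta .$$
Let $Y$ be $\Phi/\sqrt n$ clipped to $[-\ln^4n,\ln^4n]$. It is monotone and constant on cells, and Hoeffding's inequality gives
$$\mathbf E|Y-\Phi/\sqrt n|\le e^{-\Omega(\ln^4n)}. \tag{4.2}$$

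*Level sets.* Put $A_t=\{f>t\}$, $a_t=\mu(A_t)$ and $\Lambda=\Lambda_{a_1}$. Then
$$\varepsilon\le\operatorname{Cov}(f,1_{A_1})=\int_0^\infty\Lambda(a_t)\,dt,\qquad \mathbf E_fY-\mathbf EY=\int_0^\infty\operatorname{Cov}(1_{A_t},Y)\,dt. \tag{4.3}$$
Choose a pair with $U\ge(1-\eta)\Lambda$. We compare the two integrands. The second is nonnegative by Harris's inequality.

Suppose first that $0<a_t<e^{-\ln^2n}$. Let $\rho$ be the cell average of $1_{A_t}/a_t$; its support has measure at most $2e^{-\ln^2n}$. Stop the martingale $\mathbf E[\rho\mid x_1,\dots,x_j]$ when it first reaches $e^{(\ln^2n)/2}$, or at $j=n$, and call the resulting density $\rho^*$. Under $\rho^*$ this level is reached with probability $1-o(1)$. So $\operatorname{Ent}(\rho^*)\ge\frac13\ln^2n$, while $\rho^*\le Qe^{(\ln^2n)/2}=e^{O(\ln^2n)}$.

Under $\rho^*$, each coordinate has a nondecreasing density given its predecessors. Lemma 2.1, the one-dimensional case of (4.1), and the chain rule give $\mathbf E[\rho^*\Phi]\ge c_+\operatorname{Ent}(\rho^*)$. Harris's inequality in the coordinates after the stopping time gives $\mathbf E[\rho Y]\ge\mathbf E[\rho^*Y]$. By (4.2),
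$$\operatorname{Cov}(1_{A_t},Y)\ge a_t\frac{\ln n}{\sqrt n}\ge\Lambda(a_t)\frac{\ln n}{\sqrt n}.$$
The case $1-a_t<e^{-\ln^2n}$ is symmetric.

Divide the remaining $t$ into $O(\ln^3n)$ intervals, on each of which $\ln(a_t/(1-a_t))$ varies by at most $1/\ln n$. Intervals shorter than $\varepsilon/\ln^4n$ contribute $o(\varepsilon)$ to the first integral in (4.3), and we discard them.

For any other interval $\mathcal I$, let $g$ be the average of $1_{A_t}$ over $t\in\mathcal I$, and let $a=\mathbf Eg$. The set where $0<\bar g<1$ has measure $o(a(1-a))$, and $U(a)=\Omega(a(1-a))$ by concavity. So $\operatorname{Gap}(\bar g)\ge(1-o(1))U(a)$. Also $\Lambda(a_t)=(1+o(1))\Lambda(a)$ on $\mathcal I$. If every such $\bar g$ satisfies (a), then (4.1)–(4.3) give (A).

Otherwise some $\bar g$ satisfies (b). As $\mathbf E[\bar gh]\le\mathbf E|h|$, the function $h$ in (b) has
$$\mathbf E[\bar gh]\ge\max\Big\{\sqrt{e^{-L}\kappa(h)\mathbf E|h|},\ e^{-L}\kappa(h)\Big\}.$$
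The function $f-|\mathcal I|g$ is monotone, so $\mathbf E_fh\ge|\mathcal I|\,\mathbf E[\bar gh]$. The positive or the negative part of $h$ accounts for at least half of this deviation, and (B) follows. □

### 4.2 Noise and tame measures.

Let $\mathbf E_S$ average over the coordinates in $S$. Let $P_T^S$ be the operator that resamples each of them independently with probability $1-e^{-T}$. We omit $S$ when it consists of all coordinates.

Let $\partial_lg=\max_{x_l}g-\min_{x_l}g$. For monotone $g$ this is the difference between the top and bottom values, so $\partial_lP_T^Sg=P_T^S\partial_lg$ for $l\notin S$.

We call $\mathbf EU(P_T^Sg)-\mathbf EU(g)$ the *cost* of applying noise to $S$. With $g_T=P_T^Sg$, its derivative in $T$ is
$$\sum_{l\in S}\mathbf E\big[(U'(\mathbf E_lg_T)-U'(g_T))(g_T-\mathbf E_lg_T)\big].$$
Since $U'$ is Lipschitz,
$$\mathbf EU(P_T^Sg)-\mathbf EU(g)\le O(T)\sum_{l\in S}\mathbf E(\partial_lg)^2. \tag{4.4}$$

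Hypercontractivity [9] states that $\|P_Tv\|_2\le\|v\|_{1+e^{-c_qT}}$, where $c_q>0$ depends only on $q$. Hence, for some $c=c(q)>0$,
$$\|P_Tv\|_2^2\le\|v\|_1^{1+cT}\qquad\text{whenever }|v|\le1\text{ and }T\le1. \tag{4.5}$$

Consider a probability measure $\nu$ on $[q]^R$ with marginal densities $\rho_l$. Put
$$a_l=\|\rho_l-1\|_\infty,\qquad \omega(S)=\sum_{l\in S}\operatorname{Ent}(\rho_l),$$
and note that $\operatorname{Ent}(\rho_l)\le\min(a_l,a_l^2)$. Let $\Gamma$ be the sum of the mutual informations of all ordered pairs of distinct coordinates. Call $\nu$ *tame* if $\sum_la_l\le L\ln L$ and $\Gamma\le L\ln L$.

**Lemma 4.1.** *Let $\nu$ be tame, $S\subseteq R$, and $L$ large. There is a function $\Xi_S=\sum_{l\in S}\lambda_l(x_l)$, with $|\lambda_l|\le\ln L$, such that:*

1. *$\mu(\Xi_S\ge y)\le e^{-y}$ for all $y$;*
2. *$\Xi_S\ge\sum_{l\in S}\ln\rho_l(x_l)-\ln L$, and $\omega(S)-\ln L\le\mathbf E_\nu\Xi_S\le\omega(S)$;*
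3. *under every tame measure $\nu'$, the function $\Xi_S$ is within $L^{0.9}$ of $\mathbf E_{\nu'}\Xi_S$ with probability at least $1-L^{-0.2}$.*

*Proof.* Take $\lambda_l=\ln((1-1/L)\rho_l+1/L)$. Then $\mathbf Ee^{\Xi_S}=1$, which gives the first claim. The second follows from $\ln\rho_l\le\lambda_l+a_l/L$ and the nonnegativity of relative entropy.

We have $\|\lambda_l\|_\infty\le2\min(a_l,1)\ln L$. Bound each covariance by Pinsker's inequality, and sum by Cauchy–Schwarz. This gives
$$\operatorname{Var}_{\nu'}\Xi_S\le\Big(\sum_l\|\lambda_l\|_\infty^2\Big)\big(1+\sqrt{2L\ln L}\big)\le L^{1.6}.$$
Chebyshev's inequality gives the third claim. □

### 4.3 Rare pivotal sets force a large influence.

Fix a monotone $g:[q]^N\to[0,1]$. For a constant $K\ge1$ to be chosen, put
$$I=\sum_i\mathbf E\partial_ig,\qquad G=P_{1/(KL)}\,g,\qquad u_i=(\partial_iG)^3 .$$
One may think of $u_i$ as the indicator of the event that $i$ is pivotal. The smoothing and the third power provide two pointwise bounds:
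$$\sum_i(\partial_iG)^2\le4qKL,\qquad \partial_lu_i\le3q^2\,\mathbf E_{\{i,l\}}\big[(\partial_iG)^2\,\partial_lG\big]. \tag{4.6}$$

For the first, write $G(x)$ as the mean of $g(y)$ over a noisy copy $y$ of $x$. The mass function $\pi_i$ of $y_i$ is at least $1/(2qKL)$. The value $\partial_iG(x)$ is the inner product of $g(y)$ with
$$e^{-1/(KL)}\,(1_{y_i=q-1}-1_{y_i=0})/\pi_i(y_i).$$
These functions are orthogonal and have squared norms at most $4qKL$, so Bessel's inequality applies.

For the second, monotonicity gives $\partial_l\partial_iG\le\max_{x_i}\partial_lG$. Hence $\partial_lu_i\le3(\max_{x_l}\partial_iG)^2\max_{x_i}\partial_lG$, and both maxima are attained at a common point of the $(i,l)$-plane.

Given a set $R$ of coordinates and values $z$ for the others, let $m_i(z)=\mathbf E_Ru_i(\cdot,z)$. If $m_i(z)>0$, let $\nu_i$ be the measure on $[q]^R$ with density $u_i(\cdot,z)/m_i(z)$.

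Now let $R$ contain each coordinate independently with probability $p$, and let $z$ be uniform. Call $i$ *rare* if $m_i(z)>0$, the measure $\nu_i$ is tame, and it satisfies $\omega(R)\ge(1-\eta)pL$. Since $u_i$ does not depend on $x_i$, none of this depends on whether $i\in R$. Let $M_*$ be the expectation of the sum of $m_i(z)$ over all $i$ that are not rare.

**Lemma 4.2.** *There are $K$ and $c_0>0$, depending only on $q,U,J,\eta$, such that the following holds for every fixed $p_0>0$, all large $L$ and all $p\in[p_0,1]$. If $g$ violates (a), and $\mathbf E\partial_ig\le e^{-L/3}$ for all $i$, then $M_*\ge c_0I$.*

*Proof.* Implied constants in this proof depend only on $q,U,J,\eta$. Put $T=K/(pL)$. The quantity $\operatorname{Gap}(g)$ is the sum of three terms: the cost of passing from $g$ to $G$, the cost of passing from $G$ to $P_T^RG$, and $\operatorname{Gap}(P_T^RG)$. By (4.4), the first is $O(I/(KL))$.

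The third is $O(\operatorname{Var}P_T^RG)$. On average over $R$, the squared norm of the component of degree $j$ is multiplied by $(1-p+pe^{-2T})^j\le e^{-pTj}$. So by (4.5) the average variance is at most
$$\operatorname{Var}P_{K/(2L)}g=2\int_{K/(2L)}^\infty\sum_i\|P_\tau(g-\mathbf E_ig)\|_2^2\,d\tau=O\big(e^{-\Omega(K)}I/L\big).$$
For $\tau\ge1$ we have used that the integrand decays at least as fast as $e^{-2(\tau-1)}$.

To bound the second term, fix $R$ and $z$ and work on $[q]^R$. Put $I_l=\mathbf E_R\partial_lG\ge m_l$. By Cauchy–Schwarz,
$$\nu_l(\mathcal T^c)\le L^{-0.2}\quad\text{implies}\quad\mathbf E_R[(\partial_lG)^21_{\mathcal T^c}]\le L^{-0.1}I_l. \tag{4.7}$$

We apply the noise in groups. The first group consists of the coordinates of $R$ that are not rare. By (4.4) it costs $O(T)\sum\sqrt{I_im_i}$, summed over those coordinates.

At each later step, let $V$ be the set already treated, and let $F=P_T^VG$. Choose the untreated $i\in R$ with the *largest* $m_i$. Below, $a_l$, $\omega$ and $\Xi$ refer to $\nu_i$.

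*Case 1: $\omega(V)\ge\eta pL$.* The next group is $\{i\}$. By Lemma 4.1, the event $\mathcal T=\{\Xi_V\ge\eta pL/2\}$ has $\mu(\mathcal T)\le e^{-\eta pL/2}$ and $\nu_i(\mathcal T^c)\le L^{-0.2}$. Apply (4.5) to $1_{\mathcal T}\partial_iG$ on each $V$-fibre, and apply (4.7) to the remainder. The cost is at most
$$O(T)\,\|P_T^V\partial_iG\|_2^2\le O(T)\big(e^{-c\eta K/2}+L^{-0.1}\big)I_i .$$

*Case 2: $\omega(V)<\eta pL$.* The next group is
$$S=\{i\}\cup\{l\in R\setminus V:\ a_l\ge\ln^{-2}L\}.$$
Tameness gives $|S|\le L^2$ and $\omega(S)\ge(1-2\eta)pL-L/\ln L$. Put $\mathcal T=\{\Xi_S\ge(1-3\eta)pL\}$. We claim that
$$\nu_l(\mathcal T^c)\le L^{-0.2}\qquad\text{for every }l\in S. \tag{4.8}$$

For $l=i$ this is Lemma 4.1. For $l\ne i$, let $\mathcal T_0$ be the union of the $(i,l)$-planes that contain a point with $\Xi_S\ge\mathbf E_{\nu_i}\Xi_S-L^{0.9}$. We have $\mathbf E_R\partial_lu_i\ge a_lm_i$. Since $\partial_lu_i\le q\mathbf E_lu_i$, the complement of $\mathcal T_0$ contributes at most $qL^{-0.2}m_i$ to this expectation. By (4.6) and Hölder's inequality,
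$$\frac{m_i}{2\ln^2L}\le3q^2\,m_i^{2/3}\big(m_l\,\nu_l(\mathcal T_0)\big)^{1/3}.$$
As $m_l\le m_i$, we get $\nu_l(\mathcal T_0)=\Omega(\ln^{-6}L)>L^{-0.2}$. On $\mathcal T_0$ we have $\Xi_S\ge\mathbf E_{\nu_i}\Xi_S-2L^{0.9}$. The measure $\nu_l$ is tame, so part 3 of Lemma 4.1 forces $\mathbf E_{\nu_l}\Xi_S\ge\mathbf E_{\nu_i}\Xi_S-3L^{0.9}$. A second application of part 3 gives (4.8).

On each $S$-fibre put
$$\mathcal D=\sum_{l\in S}\mathbf E_S[(\partial_lF)^21_{\mathcal T^c}],\qquad \xi=L^2e^{-(1-3\eta)pL},$$
so that $\sum_{l\in S}\mathbf E_S(\partial_lF)^2\le\mathcal D+\xi$. The event $\mathcal T$ depends only on the coordinates in $S$. So by Jensen's inequality, (4.7) and (4.8), the mean of $\mathcal D$ is at most $L^{-0.1}\sum_{l\in S}I_l$. A fibre with $\mathcal D\ge\xi$ costs $O(T\mathcal D)$ by (4.4).

On any other fibre, the Efron–Stein inequality gives $\operatorname{Var}F\le2\xi$. Let $m=\mathbf E_SF$ and $\zeta=L^{-2}$. The cost on this fibre is at most the gap of $F$, which is $\mathbf E_S\,b(F,m)$. Applying (2.1) at $m\pm\zeta$, and using that $U'$ is Lipschitz, we have
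$$b(y,m)\le c_+(y-m-\zeta)_++c_-(m-\zeta-y)_++O(\zeta|y-m|).$$
By Chebyshev's inequality, the sets $\{F>y\}$ for $y\ge m+\zeta$, and the sets $\{F\le y\}$ for $y\le m-\zeta$, have measure at most $e^{-(1-4\eta)pL}$. Apply Lemma 2.1 to them and integrate over $y$. Since $\mathbf E_S|F-m|\le\sum_{l\in S}\mathbf E_S\partial_lF$, the fibre costs at most
$$\sum_{l\in S}\left(\frac{\ell_l(F)}{(1-4\eta)pL}+O(L^{-2})\,\mathbf E_S\partial_lF\right).$$

Now add the costs, and average over the fibres, $z$ and $R$. Each coordinate belongs to $R$ with probability $p$, and $\ell_l(G)\le\ell_l(g)$. We obtain
$$\operatorname{Gap}(g)\le\frac{\ell(g)}{(1-4\eta)L}+O\Big(\frac1K+Ke^{-\Omega(K)}+o(1)\Big)\frac IL+O\Big(\frac KL\Big)\sqrt{IM_*}\,.$$
Since (a) fails, the left side exceeds the first term on the right by at least $\eta\ell(g)/L=\Omega(I/L)$. For a large constant $K$, the second term is at most half of this excess. The bound on $M_*$ follows. □

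### 4.4 Describing a set from its sections.

Here a code of sets also contains the empty set, with length zero, outside the sum in Definition 4. Let $A$ be a subset of a finite product space, and let $V$ be a set of coordinates. Write $A_y\subseteq[q]^V$ for the section of $A$ at a setting $y$ of the other coordinates.

**Definition 5.** *A random code on $[q]^V$* $(\alpha,\beta,\gamma)$-covers *$A$ if, for each outcome and each $y$, one can select a member $C_y$ so that the means of*
$$\mu(C_y),\qquad\kappa(C_y),\qquad\mu(A_y\setminus C_y)$$
*are at most $\alpha\mu(A)$, $\beta\mu(A)$ and $\gamma\mu(A)$, respectively. The means are over the code and a uniform $y$.*

**Lemma 4.3.** *Let $\mathcal C_1,\mathcal C_2$ be random codes on disjoint coordinate sets $V_1,V_2$. Let $\alpha_j,\beta_j\ge1$ and $r=\lceil L^2\alpha_1\beta_2\rceil$. There is a random code on $V_1\cup V_2$ with the following property. Any set $A$ that is $(\alpha_j,\beta_j,\gamma_j)$-covered by $\mathcal C_j$, for $j=1,2$, is covered by the new code with parameters*
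$$\big(L\alpha_1\alpha_2,\ \ r\beta_1(1+\ln2r),\ \ \gamma_1+\gamma_2+8/L\big).$$

*Proof.* Write points as $(x,y,z)$, with $x$ on $V_1$ and $y$ on $V_2$. Draw independent uniform points $y_1,\dots,y_r$. A message is a tuple $(C^1,\dots,C^r)\in\mathcal C_1^r$. Its length is the sum of $\kappa(C^j)+\ln2r$ over its nonempty entries. These lengths are valid, because $(1+\frac1{2r})^r-1\le1$.

Give each $C\in\mathcal C_2$ the weight $\operatorname{wt}(C)=\mu(C)/\alpha_2+\kappa(C)/\beta_2$, and extend weights and lengths additively to subfamilies. To decode a message, choose for each $x$ a family $\mathcal F_x$ of nonempty members of $\mathcal C_2$ that minimizes
$$\frac{\operatorname{wt}(\mathcal F)}L+\frac1r\,\#\Big\{j:\ x\in C^j,\ y_j\notin\bigcup\mathcal F\Big\}.$$
The decoded set is $\{(x,y):y\in\bigcup\mathcal F_x\}$. Its length is that of its shortest message. This construction does not involve $A$.

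Given $A$, let $C_{y,z}\in\mathcal C_1$ and $C'_{x,z}\in\mathcal C_2$ be the selected sets. For each $z$, use the message $(C_{y_j,z})_{j\le r}$. Its mean length is at most $r\beta_1(1+\ln2r)\mu(A)$.

Comparison with $\mathcal F=\emptyset$ shows that $\operatorname{wt}(\mathcal F_x)$ has mean at most $L\alpha_1\mu(A)$. This gives the first parameter. It also bounds the mean of $\kappa(\mathcal F_x)$ by $r\mu(A)/L$.

It remains to bound the part of $A$ that is missed. The set $H=\{y\in C'_{x,z}:x\in C_{y,z}\}$ does not depend on the sample. The points of $A$ with $y\notin H$ have mean measure at most $(\gamma_1+\gamma_2)\mu(A)$.

Let $n(\mathcal F)$ count the sample points in $H\setminus\bigcup\mathcal F$. Comparison with $\mathcal F_x\cup\{C'_{x,z}\}$ gives $n(\mathcal F_x)\le r\operatorname{wt}(C'_{x,z})/L$, which has mean at most $2r\mu(A)/L$.

For fixed $\mathcal F$, the mean of $\exp\big(\frac r2\mu(H\setminus\bigcup\mathcal F)-n(\mathcal F)\big)$ over the sample is at most $1$. Also $\sum_{\mathcal F}e^{-\kappa(\mathcal F)}\le e$. By Jensen's inequality,
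$$\max_{\mathcal F}\Big(\frac r2\,\mu\big(H\setminus\textstyle\bigcup\mathcal F\big)-n(\mathcal F)-\kappa(\mathcal F)\Big)$$
has mean at most $1$. We need this only when $H\ne\emptyset$, an event of probability at most $\beta_2\mu(A)\le r\mu(A)/L$. Adding the three contributions, $\mu(H\setminus\bigcup\mathcal F_x)$ has mean at most $8\mu(A)/L$. □

### 4.5 Proof of Theorem 4.1.

The code of functions $1_{x_i=q-1}-1_{x_i=0}$, with lengths $1+\ln N$, gives (b) whenever some $\mathbf E\partial_ig$ exceeds $e^{-L/3}$. So assume that $g$ meets the hypotheses of Lemma 4.2, and take $K$ and $c_0$ from that lemma. We will choose a small constant $p_0$, then a large power of two $t$, and finally let $L\to\infty$.

*Step 1: Choosing a scale.* Let $M=\sum_i\mathbf Eu_i$, so that $c_0I\le M\le I$. Draw a pair $(i,X)$, giving $(i,x)$ probability $\mu(x)u_i(x)/M$. Independently, give each coordinate $l$ a uniform label $\tau_l\in[0,1]$. We write $\mathbb E$ for expectation in this experiment.

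Put $R_p=\{l:\tau_l\le p\}$. Let $\rho_l^p$ be the conditional density of $X_l$ given $i$, the labels, and the coordinates outside $R_p\cup\{l\}$. Define
$$D(p)=\sum_l\mathbb E\operatorname{Ent}(\rho_l^p).$$
By Jensen's inequality and (4.6), $D$ is nonincreasing and
$$D(p)\le\sum_l\mathbb E\|\rho_l^p-1\|_\infty\le\frac1M\sum_{i,l}\mathbf E\partial_lu_i\le C_0L,\qquad C_0=12q^3K/c_0. \tag{4.9}$$

We use two identities. First, differentiating with respect to the probability of hiding each coordinate gives $\mathbb E\Gamma=p^2|D'(p)|$ for the conditional law on $R_p$. Second, let $p<p'$ and reveal coordinates in decreasing order of their labels. The chain rule shows that the conditional density of $X_{R_{p'}\setminus R_p}$, given $i$ and the coordinates outside $R_{p'}$, has expected logarithm $\int_p^{p'}D$.

Choose $p$ uniformly in $[p_0,2p_0]$, and put $\theta=(1-p)/t$. By integration and Markov's inequality, with probability at least $\frac12$,
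$$|D'(p)|+|D'(p+\theta)|+t\big(D(p)-D(p+\theta)\big)\le8C_0L/p_0. \tag{4.10}$$
Fix such a $p$. Let $R=R_p$, and let $Z$ be the part of $X$ outside $R$. Divide the other coordinates into blocks $V_1,\dots,V_t$ by cutting the label range $(p,1]$ into equal intervals.

All pairs $(R,V_j)$ have the same distribution. By (4.9) and (4.10), the conditional laws on $R$ and on each $R\cup V_j$ are tame with probability $1-o(1)$. Let $\omega$ refer to the law on $R$, and let $\omega_j$ and $\rho_{j,l}$ refer to the law on $R\cup V_j$. Lemma 4.2 now gives
$$\Pr[\omega(R)<(1-\eta)pL]\ge c_0-o(1). \tag{4.11}$$

*Step 2: Each block is nearly a product.* Define
$$W_j=\ln\frac{m_i(Z)}{\mathbf E_{V_j}m_i(Z)},\qquad Q_j=\sum_{l\in V_j}\ln\rho_{j,l}(X_l).$$
These are the logarithms of the conditional density of the block and of the product of its marginals. We have
$$\mathbb E(W_j-Q_j)=\int_p^{p+\theta}D-\theta D(p+\theta),\qquad \mathbb Ee^{Q_j-W_j}\le1 .$$
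By (4.10),
$$\mathbb E\sum_j(W_j-Q_j)_+\le\frac{8C_0L}{p_0t}+t. \tag{4.12}$$

Next we compare $Q_j$ with $\omega(R)$. By Lemma 4.1, $Q_j\le\omega_j(V_j)+2L^{0.9}$ with probability $1-o(1)$. Given $R\cup V_j$ and the conditional law on it, its elements are assigned independently to $R$ and $V_j$ in the ratio $p:\theta$. So $\omega_j(V_j)-\frac\theta p\omega_j(R)$ has mean zero and variance $O(L)$. Thus, with probability $1-o(1)$,
$$Q_j\le\frac\theta p\,\omega_j(R)+3L^{0.9}. \tag{4.13}$$

For every $\zeta>0$ there is a constant $C(\zeta)$ such that any two densities on $[q]$ satisfy
$$|\operatorname{Ent}\rho-\operatorname{Ent}\rho'|\le\zeta\|\rho-1\|_\infty+C(\zeta)\|\rho-\rho'\|_\infty^2 .$$
If $\|\rho-1\|_\infty\le\zeta/2$, this follows from the quadratic bound on entropy. Otherwise it follows from uniform continuity.

The expected relative entropies of $\rho_l^p$ from $\rho_l^{p+\theta}$ sum to $D(p)-D(p+\theta)$. So Pinsker's inequality, (4.9) and (4.10) give
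$$\mathbb E|\omega_j(R)-\omega(R)|\le\Big(\zeta+\frac{16q^2C(\zeta)}{p_0t}\Big)C_0L. \tag{4.14}$$
For fixed $p_0$, this is an arbitrarily small multiple of $L$ once $t$ is large.

We also make the products sparse. Replace $\rho_{j,l}$ by $1$ if $\|\rho_{j,l}-1\|_\infty\le1/L$. Otherwise round its values up to multiples of $L^{-3}$. Let $\tilde Q_j$ be the resulting version of $Q_j$.

If the law on $R\cup V_j$ is tame, at most $L^2\ln L$ factors remain, and their product has uniform mean at most $2$. The dropped factors have total entropy at most $\ln L$. Applying Lemma 4.1 to them gives $Q_j\le\tilde Q_j+3L^{0.9}$ with probability $1-o(1)$.

Finally, $m_i(Z)$ is not too small. We have $\Pr[u_i(X)\le L^{-3}]\le L^{-2}I/M=o(1)$, and
$$\mathbb E\Big(\ln\frac{u_i(X)}{m_i(Z)}\Big)_+\le\int_0^pD+1\le2p_0C_0L+1 .$$
Choose $p_0$ so that $m_i(Z)<e^{-\eta L/8}$ has probability at most $c_0/8$. This is possible because $c_0$ and $C_0$ do not depend on $p_0$.

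Now choose $t$ large, with $(1+\log_2t)/\sqrt t\le\eta/4$. Combine (4.11)–(4.14) with Markov's inequality and $\mathbb Ee^{-W_j}\le1$. With probability at least $c_0/2$, the laws on all $R\cup V_j$ are tame, every $W_j$ is at least $-\ln L$, and
$$m_i(Z)\ge e^{-\eta L/8},\qquad \sum_jW_j\le\Big(1-\frac{3\eta}4\Big)L,\qquad \sum_j(W_j-\tilde Q_j)_+\le\frac L{\sqrt t}. \tag{4.15}$$

This event is independent of $\tau_i$, so requiring $i\in R$ costs only a factor $p$. Consequently, with probability $\Omega(1)$ over $p$ and the labels, there is an $i\in R$ for which the event has conditional probability $\Omega(1)$. Fix these choices. The density of $Z$ is now proportional to $m=m_i$.

*Step 3: Coding.* Classify the points $z$ of the event by the integers
$$\lfloor\ln m(z)\rfloor,\qquad w_j=\lfloor W_j\rfloor,\qquad d_j=\lceil(W_j-\tilde Q_j)_+\rceil\qquad(j\le t).$$
There are $L^{O(1)}$ classes. So some class $A$, on which $m_0\le m<em_0$, has $m_0\mu(A)\ge L^{-O(1)}\mathbf Em$.

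A $V_j$-fibre that meets $A$ has $\mathbf E_{V_j}m\ge m_0e^{-w_j-1}$. By Markov's inequality, the fraction of such fibres is at most $L^{O(1)}e^{w_j}\mu(A)$. On each of them, $A$ lies in the set $\{\tilde Q_j\ge w_j-d_j\}$, which has measure at most $2e^{d_j-w_j}$.

This set is specified by at most $L^3$ coordinates, their rounded factors, and an integer of size $O(L)$. Since $N\le e^{2L}$, all sets specified in this way form a code with common length $L^5$. That code does not depend on $g$, and it covers $A$ with parameters
$$\big(L^{O(1)}e^{d_j},\ L^{O(1)}e^{w_j},\ 0\big).$$

Merge the $t$ codes by Lemma 4.3 along a balanced binary tree. Each merge multiplies the first parameters, and replaces the second by $\beta_1\beta_2\alpha_1$, up to factors $L^{O(1)}$. Each leaf has $\log_2t$ ancestors. The final code therefore $(\alpha,\beta,8t/L)$-covers $A$, where by (4.15)
$$\alpha\beta\le L^{O(1)}\exp\Big(\sum_jw_j+(1+\log_2t)\sum_jd_j\Big)\le L^{O(1)}e^{(1-\eta/2)L}.$$
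With probability at least $\frac12$, it contains a set $C$ with
$$\mu(C)\le5\alpha\mu(A),\qquad\kappa(C)\le5\beta\mu(A),\qquad\mu(C\cap A)\ge\mu(A)/2 .$$

*Step 4: The function $h$.* The set $C$ does not depend on $x_i$, because $i\in R$. Put
$$h=P_{1/(KL)}\big[1_C\cdot(1_{x_i=q-1}-1_{x_i=0})\big].$$
Then $|h|\le1$, $\mathbf Eh=0$ and $\mathbf E|h|\le\mu(C)$. Every monotone $g'$ has $\mathbf E[g'h]=q^{-1}\mathbf E[1_C\,\partial_iP_{1/(KL)}g']\ge0$. Since $\partial_iG\ge u_i$,
$$\mathbf E[gh]\ge\frac1q\,\mathbf E[1_Cm]\ge\frac{e^{-\eta L/8}\mu(A)}{2q},\qquad\text{so}\qquad \frac{(\mathbf E[gh])^2}{\kappa(C)\,\mathbf E|h|}\ge L^{-O(1)}e^{-(1-\eta/4)L}.$$

To define $\mathcal H$ without knowing $g$, draw $p$ and the labels. Build the merged code for each of the $L^{O(1)}$ possible vectors $(w_j,d_j)_{j\le t}$, and include $h$ for every nonempty member $C$ and every $i\in R$. This succeeds with probability $\Omega(1)$.

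Take the union of $\lceil L\rceil$ independent repetitions and the code of single coordinates. The unions add $O(L)$ to each length, which the factor $e^{\eta L/4}$ absorbs. Hence (b) holds with probability $1-o(1)$. □

## 5 Extension to grids and the Boolean cube.

On the Boolean cube one linear statistic suffices, so the bounds meet at every error probability.

**Theorem 5.1.** *The upper bound of Theorem 3.2 holds on every grid $\{0,\dots,r\}^n$, uniformly in $r$. On $\{0,1\}^n$, for fixed $\delta\in(0,\frac12)$ and uniformly in $\varepsilon\in(0,0.99]$, the optimal number of samples is*
$$(1+o(1))\,\frac{4z_\delta^2\,n}{\varepsilon^2\log_2^2n}.$$

*Proof.* As in [1], associate with each grid point a cell of $[0,1]^n$. Replacing each sample by a uniform point of its cell preserves monotonicity and the distance from uniform. This gives the first claim.

For the Boolean upper bound, apply Theorem 4.1 with $q=2$, $N=n$, $U=U_0$ and $J=\max(J_+,J_-)$. Then $\ell(g)=\mathbf E[g\Phi]$ for $\Phi=\ln2\cdot\sum_i(2x_i-1)$. The level-set argument of Section 4.1 applies with the points themselves as cells, none of which is cut. It yields Theorem 3.1 with $k=1$ and $\sigma=\ln2$. Lemmas 3.1 and 3.2, with $\eta\to0$, give the stated bound.

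For the lower bound, replace the boxes in Theorem 3.3 by subcubes that fix $w=\lceil(1+3\eta)\log_2n\rceil$ random coordinates to $1$. Their measure is $\Theta(n^{-1-3\eta})$. Each repeated index contributes a factor of exactly $2$ to the integral of a product of densities. So (3.1) and the rest of that proof hold unchanged. □

## 6 Conclusions and final remarks.

We have found the leading constant for testing uniformity of monotone distributions: on the Boolean cube at every error probability, and on the real cube in the limit of small error. In both cases the hardest alternatives spread their excess mass over $n^{1+o(1)}$ boxes.

Two questions remain. For fixed $\delta$ on the real cube, our bounds leave a factor of at most $4/e$. Also, our tester searches a very large code, and we do not know whether a polynomial-time tester can attain the same constants.
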